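\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\mathbf{r}_k}

\begin{document}

\begin{center}
{\Large A Short Proof of the Convergence Rate of\\[2pt] Kernel-based Consensual Aggregation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this note, we give a short and self-contained proof of the main theorem of \citet{has2023}: the kernel-based consensual aggregation of $M$ regression estimators, computed on $\ell$ observations, has a quadratic risk at most that of the best estimator plus $C\ell^{-2/(M+2)}$, even when the kernel has unbounded support. We count the query point as one more data point and average over the $\ell+1$ points. What remains is a deterministic inequality with a three-line proof. No truncation of the kernel, binomial estimate or choice of a covering is needed. The argument also avoids an unjustified passage to the limit in the original proof, gives an explicit constant, and applies to kernels with polynomial tails of any order larger than $M+2$.
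\end{abstract}

\noindent\emph{Keywords:} Consensual aggregation, kernel regression, rate of convergence, exchangeability.

\bigskip

\noindent\emph{2010 Mathematics Subject Classification:} 62G08, 62G20

\section{Introduction}

Consensual aggregation combines several predictors by averaging the responses of those training points at which the predictors behave as they do at the query point. The idea is due to \citet{moj1999} in classification. Its regression version, COBRA, was introduced by \citet{cobra} with 0-1 weights. Under a Lipschitz condition, they showed that the combination of $M$ estimators on $\ell$ observations does as well as the best of them, up to a term of order $\ell^{-2/(M+2)}$.

Later, \citet{has2023} replaced the 0-1 weights by a kernel applied to the vector of predictions. The main theorem of that paper asserts the same rate for kernels with tails of order $\exp(-\|z\|^\alpha)$. The combination is then a Nadaraya--Watson estimator in $\R^M$ whose design, the distribution of the predictions, is bounded but otherwise arbitrary. For the naive kernel with bandwidth $h$, the rate is classical \citep[Theorem~5.2]{gkkw}: only points within distance $h$ receive weight, so they contribute $O(h^2)$ to the squared bias. With unbounded support this pointwise bound fails, since a distant cluster of observations may outweigh the close neighbors of the query point.

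The treatments of this difficulty that we know lose something in the rate. \citet{connli} extend the classical theorem to the Gaussian kernel, and the rate they deduce has an extra logarithmic factor. \citet{has2023} cuts the kernel at a distance of order $h^\beta$, with $\beta<1$, and bounds separately the variance, the near points, the far points and the event of an empty neighborhood, using binomial estimates and coverings by balls. This leads to the order $\ell^{-2\beta/(M+2\beta)}$. The stated rate is obtained by letting $\beta\to1$, but the constant does not stay bounded in this limit (Remark~\ref{rem:limit}).

We prove the theorem with its stated rate by bounding all these contributions by a single ratio, which is then averaged over the choice of the query point. The ingredients have well-known ancestors. Exchanging the query point with a data point goes back to \citet{stone1977}; see \citet{bressan2026} for a recent leave-one-out analysis of neighborhood averages. Our Lemma~\ref{lem:1} is a variant, for an empirical measure and an arbitrary numerator, of the covering lemma of \citet{dk1989}, which follows earlier bounds of \citet{dw1980} and \citet{ss1980}. Such bounds are standard in consistency proofs, and \citet{has2023} uses one for that purpose. Our observation is that, once the query point is included in the denominator, one bound of this type gives the whole rate.

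Section~\ref{sec:theorem} sets the notation and states the results. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proof} contains the proofs, which use none of the results cited above.

\section{The combining estimator}
\label{sec:theorem}

\subsection{Notation}

Let $(X,Y)$ take values in $\R^d\times\R$. We observe two independent samples of {\it iid} copies of $(X,Y)$, both independent of $(X,Y)$. The first one, $\mathcal{D}_k$, is used to build the basic estimators $r_{k,1},\dots,r_{k,M}$. The second one, $\mathcal{D}_\ell=\{(X_i,Y_i)\}_{i=1}^\ell$, is used to combine them. We write:
\begin{itemize}
\item $\rk(x)=(r_{k,1}(x),\dots,r_{k,M}(x))$ for the predictions at $x$;
\item $g^*(x)=\E[Y\mid X=x]$ for the regression function;
\item $\eta_k(z)=\E[Y\mid \rk(X)=z,\mathcal{D}_k]$ for the regression of $Y$ on the predictions, so that $\eta_k(\rk(x))$ is the quantity denoted by $g^*(\rk(x))$ in \citet{has2023};
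\item $B_M(z,r)$ for the open ball of $\R^M$ with center $z$ and radius $r$, in the Euclidean norm $\|\cdot\|$.
\end{itemize}

Throughout, the kernel $K:\R^M\to\R_+$ is a measurable function such that, for some $b,\rho>0$,
\begin{equation}
\label{eq:kernel}
b\mathds{1}_{B_M(0,\rho)}\le K\le 1.
\end{equation}
The regular kernels of \citet{has2023} satisfy \eqref{eq:kernel} by definition; their other properties will not be used. For a bandwidth $h>0$, and with $0/0=0$, the combining estimator is
\begin{equation*}
g_n(\rk(x))=\frac{\sum_{i=1}^{\ell}K\big((\rk(X_i)-\rk(x))/h\big)\,Y_i}{\sum_{i=1}^{\ell}K\big((\rk(X_i)-\rk(x))/h\big)},\qquad n=k+\ell.
\end{equation*}

Finally, let $v$ be the volume of $B_M(0,\rho/2)$, and for $f:\R^M\to\R_+$ put
\[
f^\sharp(z)=\sup_{u\in B_M(z,\rho/2)}f(u).
\]
This function is measurable, since $\{f^\sharp>t\}$ is a union of open balls. The tail of the kernel will enter only through the second moment
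\[
\kappa_2=\int_{\R^M}\psi^\sharp(z)\,dz,\qquad\text{where }\psi(u)=\|u\|^2K(u).
\]

\subsection{Theoretical performance}

We make the two assumptions of \citet[Theorem~1]{has2023} on the data and the basic estimators: there are constants $R>0$ and $L\geq0$ such that, for every $k$,
\begin{gather}
|Y|\le R\quad\text{and}\quad |r_{k,m}|\le R,\qquad m=1,\dots,M,\label{eq:bounded}\\
|\eta_k(\rk(x))-\eta_k(\rk(y))|\le L\|\rk(x)-\rk(y)\|,\qquad x,y\in\R^d.\label{eq:lip}
\end{gather}
The first step is the usual reduction to the space of predictions \citep[Proposition~2.1]{cobra}, whose proof we include for completeness.

\begin{prop}
\label{prop:1}
Under \eqref{eq:bounded},
\begin{align*}
\E\big[|g_n(\rk(X))-g^*(X)|^2\big]&\le\min_{1\le m\le M}\E\big[|r_{k,m}(X)-g^*(X)|^2\big]\\
&\quad+\E\big[|g_n(\rk(X))-\eta_k(\rk(X))|^2\big].
\end{align*}
\end{prop}

The difficulty lies in the last term. The next proposition bounds it for every sample size and every bandwidth.

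\begin{prop}
\label{prop:2}
Assume \eqref{eq:kernel}, \eqref{eq:bounded}, \eqref{eq:lip} and $\kappa_2<+\infty$. For all $\ell\ge1$ and $h>0$,
\[
\E\big[|g_n(\rk(X))-\eta_k(\rk(X))|^2\big]\le\frac{1}{bv}\left(\frac{5R^2(2R/h+\rho)^M}{\ell+1}+\kappa_2L^2h^2\right).
\]
\end{prop}

Balancing the two terms gives the main theorem of \citet{has2023}.

\begin{theorem}
\label{thm:1}
Assume \eqref{eq:kernel}, \eqref{eq:bounded}, \eqref{eq:lip}, and that for some $\alpha,R_K,C_K>0$,
\begin{equation}
\label{eq:tail}
K(z)\le C_K\exp(-\|z\|^\alpha)\quad\text{whenever }\|z\|\ge R_K.
\end{equation}
Then $\kappa_2$ is bounded by a finite constant depending only on $R_K,C_K,M,\rho,\alpha$. Moreover, for any $c>0$ and all $k,\ell\ge1$, the bandwidth $h=c\,\ell^{-1/(M+2)}$ gives
\begin{equation}
\label{eq:rate}
\E\big[|g_n(\rk(X))-g^*(X)|^2\big]\le\min_{1\le m\le M}\E\big[|r_{k,m}(X)-g^*(X)|^2\big]+C\ell^{-\frac{2}{M+2}},
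\end{equation}
with
\[
C=\frac{5R^2(2R/c+\rho)^M+\kappa_2L^2c^2}{bv}.
\]
\end{theorem}

The original statement leaves the bandwidth to be chosen in the proof. It also leaves implicit the dependence of the constant on the fixed parameters $M,\rho,\alpha$, which enter that proof through the covering numbers and the tail estimate. With the same convention and $c=1$, Theorem~\ref{thm:1} provides a constant $C(b,L,R,R_K,C_K)$, as stated there.

\begin{remark}
Condition \eqref{eq:tail} serves only to make $\kappa_2$ finite. Hence \eqref{eq:rate} also holds if $K(z)=O(\|z\|^{-p})$ at infinity for some $p>M+2$, because $\psi^\sharp$ is then bounded and $O(\|z\|^{2-p})$.
\end{remark}

\begin{remark}
\label{rem:limit}
In the proof of \citet{has2023}, the far points contribute a multiple of $h^{2\beta-M}\exp(-R_K^\alpha h^{-\alpha(1-\beta)})$, which is absorbed into the term $h^{2\beta}$. This costs the factor
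\[
\sup_{0<h\le1}h^{-M}\exp\big(-R_K^\alpha h^{-\alpha(1-\beta)}\big),
\]
which is finite for each $\beta<1$ but tends to infinity as $\beta\to1$. The exponent $2/(M+2)$ therefore does not follow by taking this limit. The proof below reaches it directly.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

With a kernel of unbounded support, the squared bias at a given query point can be much larger than $h^2$. However, the total contribution of one observation to the bias bounds at all the other points is $O(h^2)$, whatever their configuration, as soon as each point is counted in its own denominator. Exchangeability turns this deterministic fact into the rate $\ell^{-2/(M+2)}$, and the same inequality accounts for the variance and for isolated query points. Like the original theorem, the result concerns a deterministic bandwidth, and it does not cover a bandwidth tuned on $\mathcal{D}_\ell$.

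\section{Proofs}
\label{sec:proof}

We start with the deterministic inequality.

\begin{lemma}
\label{lem:1}
Let $u_0,\dots,u_\ell\in\R^M$ and $S_j=\sum_{i=0}^{\ell}K(u_i-u_j)$, so that $S_j\ge K(0)>0$. For every $f:\R^M\to\R_+$,
\[
\sum_{j=0}^{\ell}\frac{f(u_j)}{S_j}\le\frac1{bv}\int_{\R^M}f^\sharp(z)\,dz.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Fix $z\in\R^M$, and let $N$ be the number of indices $j$ with $\|u_j-z\|<\rho/2$. These points are at mutual distances less than $\rho$, so each of them has $S_j\ge bN$ by \eqref{eq:kernel}. Therefore
\[
\sum_{j=0}^{\ell}\frac{f(u_j)}{S_j}\,\mathds{1}_{\{\|u_j-z\|<\rho/2\}}\le\frac{f^\sharp(z)}{b},
\]
and it remains to integrate over $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $Z=\rk(X)$. By independence and the tower property, $\E[g^*(X)\mid Z,\mathcal{D}_k,\mathcal{D}_\ell]=\eta_k(Z)$. Thus every bounded function $V$ of $(Z,\mathcal{D}_k,\mathcal{D}_\ell)$ satisfies
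\[
\E\big[|V-g^*(X)|^2\big]=\E\big[|V-\eta_k(Z)|^2\big]+\E\big[|\eta_k(Z)-g^*(X)|^2\big].
\]
Taking $V=r_{k,m}(X)$ shows that the last term is at most $\E[|r_{k,m}(X)-g^*(X)|^2]$ for every $m$. Taking $V=g_n(Z)$ then gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
It is enough to prove the bound conditionally on $\mathcal{D}_k$, which we now fix. Put $X_0=X$ and $U_i=\rk(X_i)/h$. The points $U_0,\dots,U_\ell$ are {\it iid} and lie in the cube $Q=[-R/h,R/h]^M$. Let $S_j=\sum_{i=0}^\ell K(U_i-U_j)$ and
\[
\Delta=\E\big[|g_n(\rk(X))-\eta_k(\rk(X))|^2\;\big|\;U_0,\dots,U_\ell\big].
\]

\emph{Adding the query point to the denominator.} The denominator of $g_n(\rk(X))$ is $T=S_0-K(0)$. If $T>0$, the weights $W_i=K(U_i-U_0)/T$, $1\le i\le\ell$, sum to one and are at most $1/T$. Given $U_0,\dots,U_\ell$, the responses $Y_i$ are independent, with means $\eta_k(hU_i)$ and variances at most $R^2$. The bias-variance decomposition, followed by Jensen's inequality and \eqref{eq:lip}, yields
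\begin{align*}
\Delta&\le R^2\sum_{i=1}^\ell W_i^2+\Big(\sum_{i=1}^\ell W_i\big[\eta_k(hU_i)-\eta_k(hU_0)\big]\Big)^2\\
&\le\frac{R^2}{T}+L^2h^2\sum_{i=1}^\ell W_i\|U_i-U_0\|^2.
\end{align*}
Hence $T\Delta\le R^2+L^2h^2\sum_{i=0}^\ell\psi(U_i-U_0)$, which is also true when $T=0$. In addition $K(0)\Delta\le\Delta\le4R^2$, because $g_n$ and $\eta_k(\rk(X))$ are almost surely bounded by $R$. Adding these two inequalities and dividing by $S_0$, we get
\begin{equation}
\label{eq:ratio}
\Delta\le\frac{5R^2+L^2h^2\sum_{i=0}^\ell\psi(U_i-U_0)}{S_0}.
\end{equation}

\emph{Averaging over the query point.} Exchanging $U_0$ and $U_j$ does not change the expectation of the right-hand side of \eqref{eq:ratio}. Averaging over $j=0,\dots,\ell$ gives
\begin{equation}
\label{eq:average}
\E[\Delta]\le\frac{1}{\ell+1}\,\E\Bigg[5R^2\sum_{j=0}^\ell\frac1{S_j}+L^2h^2\sum_{i=0}^\ell\sum_{j=0}^\ell\frac{\psi(U_i-U_j)}{S_j}\Bigg].
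\end{equation}
Apply Lemma~\ref{lem:1} to $f=\mathds{1}_Q$, for which $f^\sharp\le1$ vanishes outside a cube of side $2R/h+\rho$, and for each $i$ to $f=\psi(U_i-\cdot)$, for which $f^\sharp=\psi^\sharp(U_i-\cdot)$. We obtain
\[
\sum_{j=0}^\ell\frac1{S_j}\le\frac{(2R/h+\rho)^M}{bv}
\qquad\text{and}\qquad
\sum_{j=0}^\ell\frac{\psi(U_i-U_j)}{S_j}\le\frac{\kappa_2}{bv}.
\]
Inserting these bounds in \eqref{eq:average} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By \eqref{eq:kernel} and \eqref{eq:tail}, $K(u)\le A\exp(-\|u\|^\alpha)$ for all $u$, with $A=\max\{C_K,\exp(R_K^\alpha)\}$. Writing $t_+=\max\{t,0\}$, we deduce
\[
\kappa_2\le A\int_{\R^M}(\|z\|+\rho/2)^2\exp\big(-(\|z\|-\rho/2)_+^\alpha\big)\,dz<+\infty.
\]
For $h=c\,\ell^{-1/(M+2)}$ one has $(2R/h+\rho)^M\le(2R/c+\rho)^M\ell^{M/(M+2)}$, so the bound of Proposition~\ref{prop:2} is at most $C\ell^{-2/(M+2)}$. Proposition~\ref{prop:1} now gives \eqref{eq:rate}.
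\end{proof}

\begin{thebibliography}{99}

\bibitem[Biau et~al.(2016)]{cobra}
G.~Biau, A.~Fischer, B.~Guedj and J.~D. Malley.
COBRA: A combined regression strategy.
\emph{Journal of Multivariate Analysis}, 146:18--28, 2016.

\bibitem[Bressan et~al.(2026)]{bressan2026}
M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran and M.~Thiessen.
Learning conditional averages.
arXiv:2602.11920, 2026.

\bibitem[Conn and Li(2017)]{connli}
D.~Conn and G.~Li.
An oracle property of the Nadaraya--Watson kernel estimator for high dimensional nonparametric regression.
arXiv:1711.09200, 2017.

\bibitem[Devroye and Krzy\.zak(1989)]{dk1989}
L.~Devroye and A.~Krzy\.zak.
An equivalence theorem for $L_1$ convergence of the kernel regression estimate.
\emph{Journal of Statistical Planning and Inference}, 23:71--82, 1989.

\bibitem[Devroye and Wagner(1980)]{dw1980}
L.~Devroye and T.~J. Wagner.
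Distribution-free consistency results in nonparametric discrimination and regression function estimation.
\emph{The Annals of Statistics}, 8:231--239, 1980.

\bibitem[Gy\"orfi et~al.(2002)]{gkkw}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}.
Springer, New York, 2002.

\bibitem[Has(2023)]{has2023}
S.~Has.
Gradient COBRA: A kernel-based consensual aggregation for regression.
arXiv:2310.01173, 2023.

\bibitem[Mojirsheibani(1999)]{moj1999}
M.~Mojirsheibani.
Combining classifiers via discretization.
\emph{Journal of the American Statistical Association}, 94:600--609, 1999.

\bibitem[Spiegelman and Sacks(1980)]{ss1980}
C.~Spiegelman and J.~Sacks.
Consistent window estimation in nonparametric regression.
\emph{The Annals of Statistics}, 8:240--246, 1980.

\bibitem[Stone(1977)]{stone1977}
C.~J. Stone.
Consistent nonparametric regression.
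\emph{The Annals of Statistics}, 5:595--620, 1977.

\end{thebibliography}

\end{document}
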